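# THE UNIMODALITY CONJECTURE FOR POLYNOMIAL NEURAL NETWORKS WITH MANY INPUTS: A PROOF UP TO LOGARITHMIC DEPTH, AND THE CRITICAL DEPTH TO WITHIN AN ADDITIVE CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kileel, Trager and Bruna conjectured that every minimal filling architecture of a polynomial neural network has unimodal widths. Dao and Rodriguez proved this up to depth three and found counterexamples with two inputs, and a recent census has certified more of them. We show that the conjecture is true when the number of inputs is large for the depth, and we locate the depth at which it becomes false. Fix the activation degree $r\ge2$, let the number of inputs $n$ be sufficiently large in terms of $r$, and put $\tau=\frac1r\log_r(n^{r-1}\ln n)$. At every depth $L\le\tau-4$ the conjecture holds for all output widths. At every depth $L\ge\tau+14$ it fails for some large output width. With a single output it fails at depth $\log_r n+O_r(1)$. The sharp threshold rests on an exact formula for the dimension of a class of deep neurovarieties, valid at the filling boundary when the last two hidden widths lie in prescribed ranges.

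## 1. Introduction

**1.1. The objects.** Fix $r\ge2$. An *architecture* of depth $L\ge2$ is a sequence $d=(d_0,\dots,d_L)$ of positive integers. Its *polynomial neural networks* are the maps

$$x\longmapsto W_L\,\sigma\,W_{L-1}\cdots\sigma\,W_1x,\qquad W_i\in\mathbb R^{d_i\times d_{i-1}},$$

where $\sigma$ raises each coordinate to the power $r$. We write

$$n=d_0,\qquad D=r^{L-1},\qquad N(e)=\binom{n+e-1}{e}.$$

A network is a $d_L$-tuple of forms of degree $D$ in $n$ variables, so it is a point of a vector space of dimension $d_LN(D)$. The Zariski closure $V_d$ of the set of these points is the *neurovariety*.

We call $d$ *filling* if $\dim V_d=d_LN(D)$. A *minimal filling architecture* (MFA) is a filling architecture that is coordinatewise minimal among those with the same $L$, $d_0$ and $d_L$. It is *unimodal* if $d_0\le\dots\le d_i\ge\dots\ge d_L$ for some $i$.

**1.2. The source and the question it leaves.** Kileel, Trager and Bruna [3, Conjecture 12] conjectured that every MFA is unimodal. This would justify, in an algebraic model, the rule that a network should first expand and then contract.

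Dao and Rodriguez [2] disproved the conjecture with $(2,3,4,5,4,6,4,1)$ at $r=2$. The revised version of their paper also proves it for $L\le3$ and gives a counterexample with $L=4$ and $r=6$. Our starting point is the census [1], which certifies 107 MFAs of depth eight, seventeen of them not unimodal.

All of these counterexamples have two inputs. They leave open whether the conjecture is wrong in general, or only for networks that are too deep for their input dimension. We show that the second alternative holds, and we determine what "too deep" means.

**1.3. Results.**

**Theorem 1.1 (Theorem A).** *For each $r\ge2$ there is $n_0(r)$ with the following property. Let $n\ge n_0(r)$ and*

$$\tau=\frac{r-1}{r}\log_r n+\frac1r\log_r\ln n .$$

(i) *If $L\le\tau-4$, every MFA of depth $L$ with $n$ inputs is unimodal, whatever its output width.*

(ii) *If $L\ge\tau+14$, there is an MFA of depth $L$ with $n$ inputs and $N(D)/7\le d_L\le N(D)$ that is not unimodal. More precisely, it has hidden layers $i<k<L-1$ with $d_i>nd_k$ and $d_{L-1}>nd_k$.*

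Part (i) follows from an explicit statement, which also gives the profile of every MFA at fixed depth.

**Theorem 1.2 (Theorem B).** *Suppose that $n\ge48D$ and $n^{r-1}\ln D\ge72rD^r$. Then every MFA of depth $L$ with $n$ inputs is unimodal, and*

$$N(r^{k-1})<d_k\le N(r^k)\qquad(1\le k\le L-2).$$

*If $r,L,d_L$ are fixed and $n\to\infty$, then, uniformly over all MFAs,*

$$d_k=\Theta\big(n^{r^k}\big)\quad(k\le L-2),\qquad d_{L-1}=\Theta\big(n^{D-D/r}\big).$$

Part (ii) is the harder half. Near the critical depth, the layers up to our valley hold $n^{O(\log n)}$ parameters out of $\exp(n^{1-1/r+o(1)})$. To make them indispensable we build a filling architecture whose later layers leave nothing to spare. That requires an exact dimension.

Let $X_i$ be the span of the forms output by the neurons of layer $i$, with $X_0$ the space of linear forms. As the weights vary, the general $X_i$ moves in a subvariety of a Grassmannian, whose dimension we denote by $\Lambda_i$. Call layer $i$ *generating* if, for some weights, every monomial of degree $r^{i+1}$ is a product of $r$ elements of $X_i$.

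**Theorem 1.3 (Theorem C).** *Let $n$ be sufficiently large in terms of $r$, let $r^{L-2}\ge\sqrt n$, and suppose that layer $L-3$ is generating. Put $M=N(r^{L-2})$ and $\gamma=N(D)-d_{L-1}$. If*

$$M\le\gamma\le2M,\qquad \gamma/6\le d_{L-2}-1\le\gamma/3,$$

*then, for every output width $d_L$,*

$$\dim V_d=\min\big\{\,d_LN(D),\ \ d_{L-1}(d_L+d_{L-2}-1)+\Lambda_{L-2}\,\big\}.$$

For the architectures used in Theorem 1.1, Lemma 4.2 computes $\Lambda_{L-2}$ explicitly.

Logarithmic depth is also the right order when there is one output.

**Theorem 1.4 (Theorem D).** *Let $n$ be sufficiently large in terms of $r$, and let $\log_rn+3r^2\le L-1\le2\log_rn$. Then some MFA of depth $L$ with $n$ inputs and one output is not unimodal.*

**1.4. What is not claimed.** The threshold in Theorem 1.1 concerns the conjecture as posed, that is, for all output widths. For $d_L=1$ we only place the first failing depth between $\tau-4$ and $\log_rn+O_r(1)$. Depths strictly between $\tau-4$ and $\tau+14$ are not covered by Theorem 1.1. We do not compute $n_0(r)$, and we say nothing about the two-input census. The non-unimodal MFAs are shown to exist below certain filling architectures, and are not listed.

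**1.5. Related work.** Exact dimensions of deep neurovarieties are known for large activation degree [5, 6, 7], for non-increasing widths, and more generally when suitable two-layer blocks are identifiable [6]. These results do not reach the widths of Theorem 1.3, which are comparable to the dimensions of the spaces of forms. At depth two the problem is one about secant varieties of Segre–Veronese varieties; see [8, 9, 10, 11].

The upper bound in Theorem 1.3 is the incidence count (D4) of [1], with the Grassmannian replaced by the family of subspaces that the network actually produces. What is new is that this count is attained. The proof stratifies a space of linear maps by rank, a standard device, and uses a quantitative form of Mumford's stability inequality for configurations of subspaces.

Factoring a monomial into pieces supported on intervals of variables is an idea of Lovett [15]. We use Alon's necklace theorem [12] to iterate it with a bounded number of intervals.

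## 2. Preliminaries

**Conventions.** Throughout, $n\ge2$. "Large $n$" means large in terms of $r$, independently of $L$. Since $\dim V_d$ is the generic rank of a Jacobian matrix, we may take the weights to be complex.

Let $S_e$ be the space of forms of degree $e$ in $x_1,\dots,x_n$. Choosing the weights of layer $i$ amounts to choosing forms $u_{i,1},\dots,u_{i,d_i}\in X_{i-1}$, and then

$$X_i=\langle u_{i,1}^r,\dots,u_{i,d_i}^r\rangle\subseteq S_{r^i}.$$

The outputs are arbitrary elements of $X_{L-1}$. A full-rank condition that holds for one choice of weights holds for general weights.

For $X\subseteq S_e$, let $X^j$ be the span of the products of $j$ elements of $X$. By polarisation, a product of $r$ elements of $X$ is a linear combination of at most $2^r$ $r$-th powers of elements of $X$. Hence $X^r$ is spanned by $r$-th powers, and we have the following.

**(P)** *Given at most $d_i/2^r$ products of $r$ elements of $X_{i-1}$, layer $i$ can be chosen so that $X_i$ contains them all.*

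Increasing hidden widths can only enlarge $V_d$ [4]. Every filling architecture lies above an MFA.

**Lemma 2.1.** *Write $N_\ell(e)=\binom{\ell+e-1}{e}$.*

(i) $\dim V_d\le E(d):=d_Ld_{L-1}+\sum_{i=1}^{L-1}d_i(d_{i-1}-1)$.

(ii) $\dim V_d\le d_kN(r^{k-1})+d_LN_{d_k}(D/r^k)$ *for $1\le k\le L-1$.*

(iii) *If $d$ is filling, then $d_{L-1}\ge\min(d_L,N(D))$.*

(iv) *If $d$ is an MFA, then $d_i\le N(r^i)$ for $0\le i\le L-1$.*

*Proof.* Part (i) is the parameter count of [3]. For (ii), the outputs are forms of degree $D/r^k$ in the $r$-th powers of $d_k$ elements of $S_{r^{k-1}}$. Part (iii), noted in [2], holds because the outputs lie in $X_{L-1}$. For (iv), if $d_i>N(r^i)$, then for any weights some neuron can be deleted without changing $X_i$. □

**Binomial estimates.** We use

$$(\ell/e)^e\le N_\ell(e)\le\big(3(\ell+e)/e\big)^e,\qquad N_\ell(e)\le\ell^e,\qquad N(e)\ge2^{\min(e,n-1)},\tag{1}$$

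and $N(e+e')\le N(e)N(e')$. For $\ell\le\ell'$,

$$\frac{N_\ell(e)}{N_{\ell'}(e)}=\prod_{i=\ell}^{\ell'-1}\frac{i}{i+e}\le\exp\Big(-\frac{(\ell'-\ell)e}{\ell'+e}\Big).\tag{2}$$

Finally,

$$\frac{N(re)}{N(e)}=\prod_{i=1}^{n-1}\frac{re+i}{e+i}\ge(3/2)^{\min(e,n-1)}.\tag{3}$$

## 3. Unimodality for many inputs

*Proof of Theorem 1.2.* Let $d$ be an MFA and let $1\le k\le L-2$. Put $e=r^{k-1}$ and $j=D/r^k\ge2$, so that $D=jre\ge4e$. Suppose that $d_k\le N(e)$. Lemma 2.1(ii) then gives

$$N(D)\le N(e)^2+N_{N(e)}(j).\tag{4}$$

We show that each term on the right is at most $N(D)/4$.

By (1), $N(e)\le(6n/e)^e$. The function $(6n/x)^x$ increases on $(0,n]$, and $n\ge48D$. Hence

$$N(e)^2\le(24n/D)^{D/2}\le2^{-D/2}(n/D)^D\le N(D)/4.$$

For the second term, $12re\le(12r)^e$ and $eD^{1/e}\ge\ln D$ give

$$\Big(\frac{12N(e)}{j}\Big)^{1/e}\le(12re)^{1/e}\,\frac{6n}{eD^{1/e}}\le\frac{72rn}{\ln D}\le\Big(\frac nD\Big)^r.$$

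Since $j\le n\le N(e)$, it follows from (1) that

$$N_{N(e)}(j)\le(6N(e)/j)^j\le2^{-j}(n/D)^D\le N(D)/4.$$

This contradicts (4).

Together with Lemma 2.1(iv), we obtain $d_{k-1}\le N(r^{k-1})<d_k\le N(r^k)$. So $d_0<\dots<d_{L-2}$, and unimodality could fail only through $d_{L-2}>d_{L-1}<d_L$. But $d_{L-1}<d_L$ forces $d_{L-1}\ge N(D)\ge d_{L-2}$, by Lemma 2.1(iii) and (iv). Hence $d$ is unimodal.

Now fix $r,L,d_L$. For $1\le k\le L-2$ we have $d_kN(r^{k-1})=O(n^{3D/4})$. So Lemma 2.1(ii) gives $d_k^{D/r^k}\ge N(D)/2$ as $n\to\infty$, and therefore $d_k=\Theta(n^{r^k})$. Lemma 2.1(i) then gives $d_{L-1}=\Omega(n^{D-D/r})$.

For the upper bound put $m=d_{L-2}$. There are $m^{r-1}$ linear forms in $m$ variables whose $(r-1)$-th powers span all forms of degree $r-1$. At such a tuple, the map sending the linear forms to the sum of their $r$-th powers has surjective differential. Thus $(m,d_Lm^{r-1},d_L)$ is filling, and increasing $d_{L-1}$ beyond $d_Lm^{r-1}$ does not enlarge $V_d$. Minimality gives $d_{L-1}\le d_Lm^{r-1}=O(n^{D-D/r})$. □

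*Proof of Theorem 1.1(i).* Put $T=r^\tau=(n^{r-1}\ln n)^{1/r}$. If $L\le\tau-4$, then $D\le T/32$. For large $n$ we have $48D\le n$ and $\ln(T/32)\ge\frac13\ln n$. Since $x^r/\ln x$ increases for $x\ge2$,

$$\frac{D^r}{\ln D}\le3\cdot32^{-r}n^{r-1}\le\frac{n^{r-1}}{72r}.$$

Theorem 1.2 applies. □

## 4. Generating layers and separated layers

**4.1. Splitting monomials.** A *run* of a set $I\subseteq\{1,\dots,n\}$ is a maximal interval contained in $I$. Let $G(e,\ell)$ be the set of monomials of degree $e$ whose variables are indexed within some set $I$ having at most $\ell$ elements and at most $6r$ runs. There are at most $n^{12r}$ such nonempty sets, so

$$2^r|G(e,\ell)|\le g(e,\ell):=n^{13r}N_\ell(e).$$

We use Alon's theorem [12]. An open necklace with beads of $c$ colours, the number of each colour being divisible by $r$, can be cut in at most $c(r-1)$ places so that the pieces form $r$ shares with equal numbers of beads of each colour.

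**Lemma 4.1.** *If $1\le\ell'\le r(\ell-3r)$, every element of $G(re,\ell')$ is a product of $r$ elements of $G(e,\ell)$.*

*Proof.* Write the monomial as $\prod_{i\in I}x_i^{\alpha_i}$, with $I$ as in the definition. Go through $I$ in increasing order. For each $i$, lay down a red bead if $i$ begins a run, then one white bead, then $\alpha_i$ black beads. At the end add spare beads, so that there are $6r$ red and $r(\ell-3r)$ white beads in all.

Alon's theorem cuts this necklace into at most $3r-2$ pieces. Each share has $6$ red, $\ell-3r$ white and $e$ black beads. The black beads define a factorisation into $r$ monomials of degree $e$.

For one share, let $I'$ be the set of indices of which it has a white or a black bead. The indices contributed by one piece are consecutive elements of $I$. All but the first have their white bead in that piece, and also their red bead if they have one. Hence $|I'|\le(\ell-3r)+(3r-2)\le\ell$, and $I'$ has at most $6+(3r-2)\le6r$ runs. □

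Say that layer $i$ *carries* $G(r^i,\ell)$ if $X_i$ contains this set for some weights. If it does, then Lemma 4.1 and (P) give two consequences.

**(G1)** *If $\ell'\le r(\ell-3r)$ and $d_{i+1}\ge g(r^{i+1},\ell')$, then layer $i+1$ carries $G(r^{i+1},\ell')$.*

**(G2)** *If $r(\ell-3r)\ge n$, then layer $i$ is generating.*

A generating layer satisfies $X_i^r=S_{r^{i+1}}$ for general weights.

**4.2. Layers that lose no parameters.** Call layer $i$ *separated* if, for some weights, $u_{i,1}\ne0$ and $u_{i,2}^r,\dots,u_{i,d_i}^r$ are linearly independent modulo $u_{i,1}^{r-1}S_{r^{i-1}}$. This is a full-rank condition. By symmetry, for general weights it holds with any neuron in place of the first. In that case $\dim X_i=d_i$, and each map

$$\mu_j:S_{r^{i-1}}/\mathbb Cu_{i,j}\longrightarrow S_{r^i}/X_i,\qquad f\longmapsto u_{i,j}^{r-1}f,$$

is injective.

Let $\mathcal X_i$ be the closure, in the Grassmannian, of the set of spaces $X_i$ given by general weights. Thus $\Lambda_i=\dim\mathcal X_i$.

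**Lemma 4.2.** (i) *If layer $i-1$ is generating and $d_i\le N(r^i)-N(r^{i-1})$, then layer $i$ is separated.*

(ii) *Let layer $i$ be separated, and let $m$ be the dimension of the general $X_{i-1}$. If $d_i\ge m$ or $m=N(r^{i-1})$, then $\Lambda_i=\Lambda_{i-1}+d_i(m-1)$.*

*Proof.* (i) Choose $u_{i,1}\ne0$. The $r$-th powers of elements of $X_{i-1}$ span the quotient of $S_{r^i}$ by $u_{i,1}^{r-1}S_{r^{i-1}}$. This quotient has dimension at least $d_i$.

(ii) The variety of tuples $(X,[u_1],\dots,[u_{d_i}])$ with $X\in\mathcal X_{i-1}$ and $[u_j]\in\mathbb PX$ is irreducible of the stated dimension, and it dominates $\mathcal X_i$. A tangent vector at a general point consists of

$$\phi\in T_X\mathcal X_{i-1}\subseteq\operatorname{Hom}(X,S_{r^{i-1}}/X),\qquad \dot u_j\in S_{r^{i-1}}/\mathbb Cu_j,\qquad \dot u_j\equiv\phi(u_j)\bmod X.\tag{5}$$

Its image in $\operatorname{Hom}(X_i,S_{r^i}/X_i)$ is

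$$\psi:\ u_j^r\longmapsto r\mu_j(\dot u_j).\tag{6}$$

If $\psi=0$, then every $\dot u_j$ vanishes, and so does every $\phi(u_j)$. Either hypothesis now gives $\phi=0$. The differential is therefore injective, and it identifies the tuples (5) with $T_{X_i}\mathcal X_i$. □

**4.3. Wide layers.** Call a collection of $a$-tuples of forms *free* if the monomials of degree $r$ in the entries of each tuple, listed over all the tuples, are linearly independent.

**Lemma 4.3.** *Fix $a$, and let $n$ be large in terms of $r$ and $a$. Suppose that $e=r^i\ge\sqrt n$, that layer $i-1$ is generating, and that $N(e)/6\le d_i\le3N(e)/4$. Then layer $i$ is separated and generating. For general weights, $X_i$ contains a free collection of $288N(e)$ $a$-tuples.*

*Proof.* Separation follows from (3) and Lemma 4.2(i).

Put $\ell=\lceil n/r\rceil+3r\le2n/3$. By (2),

$$g(e,\ell)\le n^{13r}\exp(-\sqrt n/6)\,N(e)\le d_i.$$

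So layer $i$ carries $G(e,\ell)$ by (P), and it is generating by (G2).

Let $e'<e$ be the largest integer with $2^rN(e')\le N(e)/6$. By (P), some weights give $X_i\supseteq x_1^{e-e'}S_{e'}$. It therefore suffices to find the free collection in $S_{e'}$.

Maximality gives $N(e')>N(e)/(6\cdot2^rn)$. Since $N(e)\ge2^{\sqrt n}$ and $N(e')\le n^{e'}$, we get $e'\ge n^{1/3}$. By (3), the ratio $N(re')/N(e)$ tends to infinity with $n$, uniformly in $e$.

Let $P\subseteq S_{re'}$ be spanned by the monomials of degree $r$ in $x_1^{e'},\dots,x_a^{e'}$. Its dimension is $c=N_a(r)$. Let $Z\subseteq S_{re'}$ be any subspace, and let $\Pi$ denote orthogonal projection for a unitarily invariant inner product. For $U\in\mathrm U(n)$,

$$\dim(UP\cap Z)\le\operatorname{tr}(\Pi_{UP}\Pi_Z).$$

By Schur's lemma, the right side has mean $c\dim Z/N(re')$. So some translate of $P$ meets $Z$ trivially whenever $c\dim Z<N(re')$. Choosing translates one at a time gives $\lfloor N(re')/c^2\rfloor\ge288N(e)$ of them whose sum is direct. The corresponding translates of $(x_1^{e'},\dots,x_a^{e'})$ form a free collection. □

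## 5. Exact neurovariety dimensions

Assume the hypotheses of Theorem 1.3, and abbreviate

$$X=X_{L-2},\quad m=d_{L-2},\quad b=m-1,\quad s=d_{L-1},\quad u_j=u_{L-1,j},\quad Y=X_{L-1},\quad Q=S_D/Y.$$

Since $M/6\le m\le3M/4$, Lemma 4.3 applies to layer $L-2$. So $\dim X=m$ and $X^r=S_D$ for general weights. By Lemma 4.2(i), layer $L-1$ is separated, and hence $\dim Q=\gamma$. By (3), $s\ge24\gamma$.

**5.1. A criterion for maximal rank.**

**Lemma 5.1.** *Let $\mathcal T\subseteq\operatorname{Hom}(Y,Q)$ be a linear subspace. Suppose that, for each $\rho$, its elements of rank $\rho$ form a set of dimension at most $(\rho/\gamma)\dim\mathcal T$. Then, for every $q$ and general $y_1,\dots,y_q\in Y$, the map*

$$\mathcal T\longrightarrow Q^{\oplus q},\qquad\psi\longmapsto(\psi(y_1),\dots,\psi(y_q)),$$

*has rank $\min(\dim\mathcal T,q\gamma)$.*

*Proof.* Consider the tuples $(\psi,y_1,\dots,y_q)$ with every $\psi(y_i)=0$. Those in which $\psi$ has rank $\rho$ form a set of dimension at most

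$$\frac\rho\gamma\dim\mathcal T+q(s-\rho)=qs+\frac\rho\gamma(\dim\mathcal T-q\gamma).$$

The fibre over a general $(y_i)$ is the kernel in question. Its dimension is therefore at most $\max(0,\dim\mathcal T-q\gamma)$. □

We shall apply this to $\mathcal T=T_Y\mathcal X_{L-1}$. The difficulty is that $Y$ is spanned by $r$-th powers, so it is not a general subspace of $S_D$. The next lemma lets us put a prescribed element into such a span without putting in anything else that matters.

**5.2. A sum of powers with independent terms.** Fix $t=144$.

**Lemma 5.2.** *There are integers $a\ge t$ and $p$, depending only on $r$, and linear forms $z_0,\dots,z_p$ in variables $\xi_1,\dots,\xi_t,\zeta_1,\dots,\zeta_a$, such that*

$$\sum_{i=0}^pz_i(\xi,\zeta)^r=\sum_{j=1}^t\xi_j^{r-1}\zeta_j$$

*and $z_1(0,\zeta)^r,\dots,z_p(0,\zeta)^r$ are linearly independent.*

*Proof.* We use the maximal rank theorem for general rational curves [13]. If $\delta\ge c\ge5$ and $h_1,\dots,h_c$ are general univariate polynomials of degree at most $\delta$, then their monomials of degree $j$ either are linearly independent or span all polynomials of degree at most $j\delta$.

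Choose $a\ge t$ so large that $\delta=N_{t+a}(r-1)$ and $p=r\delta+1$ satisfy $p\le N_a(r)$. Take general $h_1,\dots,h_{t+a}$ of degree at most $\delta$. Their monomials of degree $r-1$ are independent. The monomials of degree $r$ in the last $a$ of them span all polynomials of degree less than $p$. Put

$$z(\omega)=\sum_{j\le t}h_j(\omega)\xi_j+\sum_{j\le a}h_{t+j}(\omega)\zeta_j.$$

For $0\le i\le p$ let $z_i=c_iz(i)$, where $c_i^r=(-1)^i\binom pi$. These forms have three properties.

- They satisfy $\sum_iz_i^r=0$. Indeed, this is a $p$-th finite difference of a polynomial in $\omega$ of degree less than $p$.
- The $z_i^{r-1}$ span all forms of degree $r-1$. Otherwise a nonzero polynomial of degree at most $(r-1)\delta$ would vanish at $0,\dots,p$.
- The $z_i(0,\zeta)^r$ with $1\le i\le p$ are independent. This holds because polynomials of degree less than $p$ interpolate arbitrary values at $p$ points.

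By the second property, the map $(z_i)\mapsto\sum_i z_i^r$ is a submersion at this tuple. By the first, it takes the value $\varepsilon\sum_j\xi_j^{r-1}\zeta_j$ at a nearby tuple, for every small $\varepsilon\neq0$. The third property persists there. Divide that tuple by $\varepsilon^{1/r}$. □

**5.3. Stability of the last hidden layer.** For a subspace $Q'\subseteq Q$, put

$$B_j(Q')=\{f\in X/\mathbb Cu_j:\ u_j^{r-1}f\bmod Y\ \in Q'\}.$$

**Proposition 5.3.** *For general weights, every subspace $Q'\subset Q$ of dimension $\rho$, where $0<\rho<\gamma$, satisfies*

$$\frac1s\sum_{j=1}^s\dim B_j(Q')\le\frac{\rho b}{\gamma}-\frac{\rho(\gamma-\rho)}{12\gamma}.\tag{7}$$

*Proof.* Fix a general $X$. Let $\Omega\subseteq X^{\oplus s}$ be the open set on which $u_1^r,\dots,u_s^r$ are independent. Call a point of $\Omega$ *good* if (7) holds for all $Q'$ when the mean is taken over $j\le t$ only.

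Grassmannians are complete, so being good is an open condition. If there is one good point, then a general point of $\Omega$ is good in every ordering of its entries, and averaging gives (7). We construct a good point in three steps.

*Step 1: the first $t$ neurons.* Since $X^r=S_D$, the forms in $X$ have no common projective zero. As $t\le n$, general $u_1,\dots,u_t\in X$ form a regular sequence. Put

$$W=\sum_{j\le t}u_j^{r-1}X,\qquad\overline W=W/\langle u_1^r,\dots,u_t^r\rangle.$$

We claim that, for any subspaces $B_j\subseteq X/\mathbb Cu_j$,

$$\dim\sum_{j\le t}u_j^{r-1}B_j\ \ge\ \frac12\sum_{j\le t}\dim B_j\qquad\text{in }\overline W.\tag{8}$$

The syzygies of the $u_j^{r-1}$ are generated by the Koszul syzygies, which have degree $2(r-1)D/r$. If $r\ge3$, this exceeds $D$, so $\bigoplus_j B_j\to\overline W$ is injective.

If $r=2$, the kernel of this map is a space $\mathcal A$ of skew-symmetric matrices $(a_{ij})$, the $j$-th component being $\sum_ia_{ij}u_i$. Choose $\dim\mathcal A$ entries above the diagonal that are coordinates on $\mathcal A$. At most $\dim B_j$ of them involve the index $j$, and each involves two indices. So $2\dim\mathcal A\le\sum_j\dim B_j$, which proves (8).

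In particular, $\dim\overline W\ge tb/2>\gamma$.

*Step 2: a general quotient of $\overline W$.* Let $\pi:\overline W\to\mathbb C^\gamma$ be a general linear map. Suppose that a subspace $Q'\subset\mathbb C^\gamma$ of dimension $\rho$ contains $\pi(u_j^{r-1}B_j)$ for all $j\le t$. Put $\kappa=\gamma-\rho$, and let $\beta$ be the mean of the $\dim B_j$.

For fixed dimensions, the tuples $(Q',B_1,\dots,B_t)$ form a variety of dimension at most $\rho\kappa+t\beta(b-\beta)$, by concavity. By (8), each tuple imposes at least $t\beta\kappa/2$ independent linear conditions on $\pi$. Since $\pi$ is general,

$$\beta\,(\kappa/2-b+\beta)\le\rho\kappa/144.\tag{9}$$

Suppose that $\beta>\rho b/\gamma-\rho\kappa/(12\gamma)$. Since $1/6\le b/\gamma\le1/3$, this gives

$$\beta>\rho/12,\qquad b-\beta<\kappa/3+\kappa/12.$$

The left side of (9) then exceeds $\rho\kappa/144$, a contradiction. So the required inequality holds in $\overline W/R$ for a general subspace $R$ of codimension $\gamma$.

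*Step 3: realising that quotient as $Q$.* Put $\nu=\dim\overline W-\gamma\le tM$, and take $a$, $p$ and the $z_i$ from Lemma 5.2. By Lemma 4.3, $X$ contains a free collection of $2tM$ $a$-tuples. After discarding at most $\dim W\le tM$ of them, the rest are free modulo $W$. Hence general $a$-tuples $f_1,\dots,f_\nu$ in $X$ are free modulo $W$.

The elements

$$w_\alpha=\sum_{j\le t}u_j^{r-1}f_{\alpha,j}\qquad(1\le\alpha\le\nu)$$

are general in $W$. Their images therefore span a general subspace $R\subset\overline W$ of codimension $\gamma$.

Put $z_{\alpha,i}=z_i(\eta u_1,\dots,\eta u_t,f_\alpha)\in X$. At $\eta=0$, the powers $z_{\alpha,i}^r$ with $i\ge1$ are jointly independent modulo $W$. Fix $\eta\ne0$ for which this remains true. We have

$$\sum_{i=0}^pz_{\alpha,i}^r=\eta^{r-1}w_\alpha.$$

It follows that the powers $u_j^r$ with $j\le t$ and $z_{\alpha,i}^r$ with $i\ge0$ are independent. Their span meets $W$ exactly in $\langle u_1^r,\dots,u_t^r,w_1,\dots,w_\nu\rangle$.

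Extend this list by $r$-th powers of elements of $X$ that form a basis of $S_D$ modulo the list and $W$. The span $Y$ of the extended list satisfies $Y+W=S_D$, and its intersection with $W$ is unchanged. Hence $S_D/Y\cong\overline W/R$. The list has exactly $N(D)-\gamma=s$ members, and by Step 2 it gives a good point of $\Omega$. □

*Proof of Theorem 1.3.* Take general weights, and put $\Lambda=\Lambda_{L-2}$ and $\mathcal T=T_Y\mathcal X_{L-1}$. By Lemma 4.2(ii), $\dim\mathcal T=sb+\Lambda$, and $\mathcal T$ is described by (5) and (6).

Fix $Q'\subset Q$ of dimension $\rho$, where $0<\rho<\gamma$, and put $\kappa=\gamma-\rho$. Consider the $\psi\in\mathcal T$ whose image lies in $Q'$. Each $\dot u_j$ then lies in $\mu_j^{-1}(Q')$, which has dimension at most $\rho$. Since $u_1,\dots,u_m$ is a basis of $X$, the component $\phi$ is determined by $\dot u_1,\dots,\dot u_m$. So $\phi$ ranges over a space of dimension at most

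$$\min(\Lambda,m\rho)\le\frac\rho\gamma\Lambda+\frac\kappa\gamma m\rho\le\frac\rho\gamma\Lambda+\rho\kappa.$$

The $\psi$ with $\phi=0$ form the space $\bigoplus_jB_j(Q')$, which is bounded by (7). Finally, $Q'$ varies in a Grassmannian of dimension $\rho\kappa$. The elements of rank $\rho$ in $\mathcal T$ therefore form a set of dimension at most

$$\frac\rho\gamma(sb+\Lambda)+\rho\kappa\Big(2-\frac{s}{12\gamma}\Big)\le\frac\rho\gamma\dim\mathcal T.$$

The same bound is trivial for $\rho=0$ and $\rho=\gamma$. So Lemma 5.1 applies.

Put $q=d_L$. The neurovariety is the closure of the image of

$$\{(Y,y_1,\dots,y_q):Y\in\mathcal X_{L-1},\ y_i\in Y\}$$

under the map that forgets $Y$. At a general point, the image of the differential consists of the tuples $(\dot y_i)$ with $\dot y_i\equiv\psi(y_i)\bmod Y$ for some $\psi\in\mathcal T$. Its dimension is

$$qs+\min(sb+\Lambda,\ q\gamma)=\min\big(s(q+b)+\Lambda,\ qN(D)\big).\qquad\square$$

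## 6. The critical depth

*Proof of Theorem 1.1(ii).* We construct a filling architecture with a narrow layer $k$. We then show that every MFA below it has a much wider layer on each side of $k$.

*Step 1: the narrow layer.* Let $k$ be least such that $e=r^{k-1}\ge78\ln n$. Then $e<78r\ln n$ and $n^{13r}\le\exp(r^k/6)$. Put

$$\lambda=\Big\lfloor\frac1{12}\Big(\frac n{2e}\Big)^{1/r}\Big\rfloor,\qquad\ell_i=\lambda(r^i+r^k)\quad(i\ge k).$$

Let $K\ge k$ be least such that $r(\ell_K-3r)\ge n$. For large $n$ we have $K>k$, and hence $n/(2r\lambda)\le r^K\le2n/\lambda$. Consequently

$$\sqrt n\le r^K\le26\,(156r)^{1/r}r^\tau\le r^{\tau+9}.$$

In particular $L\ge K+5$. Define

$$d_i=N(r^i)\quad(i<k),\qquad d_i=g(r^i,\ell_i)\quad(k\le i\le K),$$

and write $v=d_k$. By (1),

$$v\le\exp(r^k/6)\,(9\lambda)^{r^k}\le(12\lambda)^{re}\le\Big(\frac n{2e}\Big)^e\le2^{-e}N(e)\le n^{-54}N(e).\tag{10}$$

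For general weights, $X_{k-1}=S_e$. So layer $k$ carries $G(r^k,\ell_k)$. By (3), (10) and Lemma 4.2, it is separated, and

$$\Lambda_k=v\,(N(e)-1).\tag{11}$$

*Step 2: the layers after it.* Let $k\le i<K$, and put $\ell'=r(\ell_i-3r)<n$. We have

$$\ell'-\ell_{i+1}=(r-1)\lambda r^k-3r^2\ge\lambda r^k/2,\qquad\ell'+r^{i+1}\le3\lambda r^{i+1}.$$

By (G1) and induction, layer $i+1$ carries $G(r^{i+1},\ell_{i+1})$. By (2),

$$d_{i+1}\le n^{13r}\exp(-r^k/6)\,N_{\ell'}(r^{i+1})\le N_{\ell'}(r^{i+1}).$$

To see that layer $i+1$ is separated, choose weights with $X_i\supseteq G(r^i,\ell_i)$, and take $u_{i+1,1}=x_n^{r^i}$. By Lemma 4.1, $X_i^r$ contains all monomials of degree $r^{i+1}$ in $x_1,\dots,x_{\ell'}$. These are independent modulo $x_n$. So the other $d_{i+1}-1$ neurons can be chosen with $r$-th powers independent modulo $x_n$, as required.

By (G2), layer $K$ is generating. For $K<i\le L-2$ we shall choose widths in the range

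$$N(r^i)/6\le d_i\le3N(r^i)/4,\tag{12}$$

and we shall take $d_{L-1}=N(D)-\gamma$ with $M\le\gamma\le2M$. By Lemmas 4.3 and 4.2(i), all these layers are separated, and those up to $L-2$ are generating. By (3), the widths do not decrease from layer $k$ to layer $L-1$. Lemma 4.2(ii) therefore gives

$$\Lambda_i=\Lambda_{i-1}+d_i(d_{i-1}-1)\qquad(k<i\le L-1).\tag{13}$$

*Step 3: making the count exact.* We choose the remaining widths so that $\gamma$ divides $\Lambda_{L-1}$. Fix any widths satisfying (12) for $K<i\le L-3$, except for $y=d_{L-4}$. Let $y$ range over $H+1$ consecutive admissible values, where

$$H=\lfloor N(r^{L-4})/2\rfloor\ge M^{1/r^2}/3.$$

Write $d_{L-2}=b+1$. By (13),

$$\Lambda_{L-1}\equiv Ab+By+C\pmod\gamma,$$

where

$$A=N(D)+d_{L-3}-1,\qquad B=d_{L-3}+d_{L-5}-1,\qquad C=\Lambda_{L-5}-1.$$

These three integers do not depend on $b$, $y$ or $\gamma$, and $0<6B<A\le2M^r$.

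Consider $A$ together with the integers $Ab_1+By_1$ for which $1\le y_1\le6$ and $|b_1|\le24M/H$. They are nonzero and have absolute value at most $M^{r+2}$. Together they have only $O_r(M^{1-1/r^2})$ prime factors in $[M,2M]$. By Chebyshev's bound, this interval contains $\Omega(M/\ln M)$ primes. Let $\gamma$ be one that divides none of these integers.

For each $y$, the congruence $Ab+By+C\equiv0$ has a unique solution $b(y)$ modulo $\gamma$. By Dirichlet's approximation theorem, there are integers $1\le y_1\le6$ and $|b_1|\le\gamma/7$ with $Ab_1+By_1\equiv0$. The choice of $\gamma$ forces $|b_1|>24M/H\ge12\gamma/H$.

Increasing $y$ by $y_1$ changes $b(y)$ by $b_1$, and we may do this $\lfloor H/6\rfloor\ge H/12$ times. Thus $b(y)$ goes all the way round $\mathbb R/\gamma\mathbb Z$, in steps shorter than $\gamma/6$. At some step it has a representative $b\in[\gamma/6,\gamma/3]$. Fix this $y$ and this $b$. Then $d_{L-2}=b+1$ satisfies (12).

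Put $s=d_{L-1}$ and $d_L=q=\Lambda_{L-1}/\gamma$. Then

$$qs+\Lambda_{L-1}=qN(D),\tag{14}$$

so $d$ is filling by Theorem 1.3. Since $sb\le\Lambda_{L-1}\le s\gamma$ and $s\ge24\gamma$, we have $N(D)/7\le q\le N(D)$.

*Step 4: the valley survives.* Let $d'\le d$ be an MFA with the same input and output widths. By Lemma 2.1(i) and (13),

$$qN(D)\le E(d')\le\sum_{i=1}^kd'_id'_{i-1}+(\Lambda_{L-1}-\Lambda_k)+qs.$$

With (14), (11) and (10), this gives

$$\sum_{i=1}^kd'_id'_{i-1}\ge\Lambda_k\ge v\,(n^{54}v-1)>kn^2v^2.$$

Both $d'_0$ and $d'_k$ are at most $v$. So $d'_i>nv\ge nd'_k$ for some $1\le i<k$. On the other side, Lemma 2.1(iii) gives

$$d'_{L-1}\ge q\ge N(e)>nv\ge nd'_k.\qquad\square$$

## 7. A single output

With one output we cannot use $d_L$ to balance the count. Instead we take a last hidden layer that just fails to fill, and make up the deficit in an earlier wide layer.

We use the following result of Fröberg, Ottaviani and Shapiro [14]. For $j\ge2$ and $e\ge1$, there are $j^{n-1}$ linear forms whose $(j-1)e$-th powers generate an ideal containing $S_{je}$.

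*Proof of Theorem 1.4.* The hypothesis says that $r^{3r^2}n\le D\le n^2$. All implied constants below depend only on $r$.

*Step 1: narrow networks that generate.* Let $r^c\le n^2$, and put $\ell_i=\lfloor n/r^{c-i}\rfloor+7r$ for $0\le i\le c$. Then $\ell_{i+1}\le r(\ell_i-3r)$ and $\ell_c\ge n$.

If $j=r^{c-i}\le n$, multiplying monomials in $j$ disjoint sets of variables shows that $N_{\lfloor n/j\rfloor}(r^i)^j\le N(r^c)$. If $j>n$, we start instead from $N_1(r^i)=1$. Each additional variable multiplies the count by at most $r^i+1$. In both cases

$$g(r^i,\ell_i)\le n^CN(r^c)^{r^{i-c}}$$

for a constant $C=C(r)\ge1$. By (G1) and Lemma 4.1, we obtain the following.

**(G3)** *If the first $i\le c$ hidden widths are at least $n^CN(r^c)^{r^{i-c}}$, then $X_i^{r^{c-i}}=S_{r^c}$ for general weights.*

*Step 2: an architecture that almost fills.* Put

$$N=N(D),\qquad e=D/r^3,\qquad v=\lceil n^CN^{1/r^2}\rceil,\qquad w=\lceil n^CN(e)^{1/r}\rceil,\qquad h=Lv^2+v^r.$$

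Consider the architectures of depth $L$

$$d(s)=(n,v,\dots,v,v^r,s,1).$$

For general weights, $X_{L-2}=X_{L-3}^r$, and so $X_{L-2}^r=S_D$ by (G3). Thus $d(N)$ is filling. On the other hand, $E(d(v))\le n^{O(1)}N^{3/4}<N$. So there is $s\ge v$ such that $d(s)$ is not filling and $d(s+1)$ is.

Every output of $d(s+1)$ is a sum of $s+1$ $r$-th powers of elements of $X_{L-3}^r$. Parametrise such sums by the first $L-3$ weight matrices and by $s+1$ forms of degree $r$ in $v$ variables. This map is dominant. The matrices and the last form account for at most $h$ parameters. Therefore

$$Z=\sum_{j\le s}u_j^{r-1}X_{L-3}^r$$

has codimension at most $h$ in $S_D$, for general weights and general $u_j\in X_{L-3}^r$. At general weights of $d(s)$, the image of the differential contains $Z$, as one sees by varying $W_{L-1}$.

*Step 3: making up the deficit.* For $d(s)$, let $\Delta\subseteq S_{D-e}$ be spanned by the partial derivatives of the output with respect to the pre-activations $u_{L-3,j}$. We claim that $\Delta S_e=S_D$ for general weights.

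Since $N\ge(D/n)^{n-1}$, we have $v\ge r^{3(n-1)}$. We may therefore specialise the network to $r^{3(n-1)}$ parallel chains, each computing the $D$-th power of a linear form. Then $\Delta$ contains the $(D-e)$-th powers of these forms. The result of [14] with $j=r^3$ proves the claim.

Fix general weights for $d(s)$. Form $d^+$ by adding $w$ neurons to each of layers $1,\dots,L-5$, and $h$ neurons to layer $L-4$. Use them as a separate subnetwork, with zero weights into layer $L-3$. This leaves the output, $Z$ and $\Delta$ unchanged.

Varying the outgoing weights of a new neuron $z^r$ in layer $L-4$ adds $\Delta z^r$ to the image of the differential. By (G3), the subnetwork can be chosen so that the available powers $z^r$ span $S_e$. So each of the $h$ new neurons can be chosen to enlarge that image, until it is all of $S_D$. Hence $d^+$ is filling.

*Step 4: no unimodal subarchitecture fills.* Let $d'\le d^+$ be unimodal, with $n$ inputs and one output. Since $d'_{L-3}\le v$, either all earlier widths or all later widths are at most $v$.

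In the first case $d'\le d(s)$, so $d'$ is not filling. In the second case

$$E(d')\le L(v+w)^2+(v+h)(2v+w).$$

Here $v\le n^{O(1)}N^{1/4}$ and $h\le n^{O(1)}N^{1/2}$, while (3) gives

$$w\le n^{O(1)}(2/3)^{(n-1)/2}N^{1/2}.$$

Since $N\ge2^{n-1}$, we get $E(d')<N$ for large $n$. Thus no MFA below $d^+$ is unimodal. □

## 8. Verification

No step relies on a machine computation, and the proofs have not been formalised. Apart from textbook facts and the basic properties of neurovarieties recalled in Section 2, three published theorems are used. Alon's necklace theorem enters in Lemma 4.1, maximal rank for rational curves in Lemma 5.2, and the theorem of Fröberg, Ottaviani and Shapiro in Section 7. Each is stated where it is applied.
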